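\documentclass[letterpaper,final,conference]{ieeeconf}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\unom}{u_{\mathrm{nom}}}

\title{\bf Prescribed-Time Safety for a Chain of Integrators:\\
A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prescribed-time safety (PTSf) filter of Abel, Steeves, Krsti\'c and
Jankovi\'c protects a chain of integrators using gains that diverge at a
terminal time. Their main theorem states that the output stays safe, and that
the filtered input is bounded if the nominal input is continuous on the closed
horizon. We show that the second statement is false, so the theorem cannot be
proved at its stated strength: for a double integrator, a $C^\infty$ nominal
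input can make the filtered input unbounded. We prove the safety statement in
full. We prove the boundedness statement, for every order and all admissible
gains, under the added hypothesis that the filter stops switching before the
terminal time, a property that the original argument takes for granted. The
proof rests on one elementary lemma about a scalar equation. For the double
integrator with positive gains, the added hypothesis can be dropped if the
nominal input is nonzero at the terminal time.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Barrier chains and non-overshooting control}

A safety filter built from a control barrier function (CBF) alters a nominal
input just enough to satisfy a differential inequality~\cite{Ames}. When the
constraint has high relative degree, one uses a chain of barrier functions, each
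of which keeps its predecessor positive. Krsti\'c and Bement~\cite{KB} obtained
such a chain by backstepping, and chose the gains so that all of its members
start out positive. Related chains appear in the CBF literature
in~\cite{Nguyen,Xiao}.

\subsection{Prescribed-time safety (PTSf)}

Abel, Steeves, Krsti\'c and Jankovi\'c~\cite{ASKJ} combined this chain with the
diverging gains of prescribed-time stabilization~\cite{Song}. The design was
later extended to strict-feedback systems~\cite{ASKJ2} and to uncertain
dynamics~\cite{Huang}. All our comparisons concern the arXiv text
of~\cite{ASKJ}; we have not examined the proofs in~\cite{ASKJ2}.

The main result~\cite[Thm.~1]{ASKJ} makes two claims. The first is that the
output remains negative until the terminal time. The second is that the input is
uniformly bounded whenever the nominal input is continuous on the closed
horizon. Nearly all of the proof is devoted to the second claim. It cuts the
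horizon at the switching times of the filter, restarts the backstepping
transformation on each piece with rescaled gains, and solves the barrier
equations there. It then combines two lemmas on the gain function,
l'H\^opital's rule, and an expansion of the feedback.

That argument treats each override interval separately, and excludes Zeno
behavior on the ground that the input is continuous at the switching
times~\cite[after Eq.~(21)]{ASKJ}. Continuity, however, does not prevent
switches from accumulating at the terminal time.

\subsection{A correction and a shorter proof}

This gap cannot be closed. Theorem~\ref{thm:counter} gives a double integrator
that meets every hypothesis of~\cite[Thm.~1]{ASKJ}, has a $C^\infty$ nominal
input, and has an unbounded filtered input. Our positive result,
Theorem~\ref{thm:main}, is therefore necessarily weaker than the published
statement. It contains the safety claim unchanged, and the boundedness claim
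under the hypothesis that switches do not accumulate at the terminal time.

The simplification comes from never estimating the feedback. Up to sign, the
input is the $n$th derivative of the first barrier function, and the property of
having all derivatives bounded passes from each member of the chain to its
predecessor. This replaces all the steps listed above. It also covers a zero last
gain, which~\cite[Thm.~1]{ASKJ} allows but~\cite[Lem.~3]{ASKJ} does not.

The positivity argument for safety is that of~\cite{KB,ASKJ}, also written out
in~\cite{Huang}. Lemma~\ref{lem:tame} is a fact of classical type about
irregular singular points (see~\cite{Wasow} for background), and we prove it by
the standard device of differentiating the equation. The counterexample uses the
classical gliding-hump method. The closest negative result that we know of
is~\cite{Aldana}, where arbitrarily small measurement noise is shown to make a
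class of prescribed-time algorithms diverge. In our example the state is
measured exactly.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Description and Preliminaries}

\subsection{Problem Description}

After a shift of time, the initial time is $0$. The plant is
\begin{equation}\label{eq:sys}
\dot x_i=x_{i+1}\ \ (1\le i<n),\qquad \dot x_n=u,\qquad y=x_1 .
\end{equation}
Given $T>0$ and $y(0)<0$, the aim is to keep $y$ negative on $[0,T)$ with a
bounded input. The nominal input $\unom$ is a function of time, locally
integrable on $[0,T)$. If it comes from a feedback law, $\unom(t)$ denotes its
value along the solution under study.

\subsection{Preliminaries}

The gain function ($\mu_2$ in~\cite{ASKJ}) and its reciprocal are
\begin{equation}
\mu=\frac{T^2}{s^2},\qquad \rho=\frac{s^2}{T^2},\qquad\text{where } s:=T-t .
\end{equation}
Thus $\mu(0)=1$, and $\rho$ is a quadratic polynomial in $t$ with
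$\rho(T)=\dot\rho(T)=0$.

``Near $T$'' means on some interval $[\bar t,T)$. A function is \emph{tame} if,
on some such interval, it is $C^\infty$ and each of its derivatives of order
$k\ge0$ is bounded. The bound may depend on $k$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The $N$th-Order Design and Its Guarantees}

The design of~\cite{ASKJ} sets $\alpha_0=0$ and
\begin{equation}\label{eq:back}
h_i=\alpha_{i-1}-x_i,\quad \alpha_i=c_i\mu h_i+\dot\alpha_{i-1},
\quad 1\le i\le n,
\end{equation}
with derivatives taken along~\eqref{eq:sys}. On $[0,T)$ it applies the filter
\begin{equation}\label{eq:filter}
u=\min\{\unom,\alpha_n\}.
\end{equation}
From time $T$ on, the input of~\cite{ASKJ} is $\unom$ times a factor in $[0,1]$,
so only $[0,T)$ is at issue.

Each $\alpha_i$ is linear in $x_1,\dots,x_i$, with coefficients smooth on
$[0,T)$. The closed loop is therefore globally Lipschitz in $x$ on compact
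subintervals of $[0,T)$, and has a unique locally absolutely continuous solution
on $[0,T)$. If $\unom$ is continuous on $[0,T)$, so is $u$.

Put $h_{n+1}:=\alpha_n-u$. Then \eqref{eq:sys}, \eqref{eq:back}
and~\eqref{eq:filter} give
\begin{equation}\label{eq:chain}
\dot h_i+c_i\mu h_i=h_{i+1}\ \ (1\le i\le n),\qquad h_{n+1}\ge0,
\end{equation}
where the equation for $i=n$ holds almost everywhere if $u$ is discontinuous.
The gains are chosen successively so that
\begin{equation}\label{eq:gains}
c_i>\max\Big\{0,-\frac{\dot h_i(0)}{h_i(0)}\Big\}\ \ (1\le i<n),
\qquad c_n\ge0 .
\end{equation}
Since $\dot h_i=\dot\alpha_{i-1}-x_{i+1}$ for $i<n$, these are exactly the gain
conditions of~\cite[Thm.~1]{ASKJ}.

We say that the filter \emph{settles} if either $u\equiv\unom$ near $T$ or
$u\equiv\alpha_n$ near $T$. This holds, in particular, if it switches only
finitely many times.

\begin{theorem}\label{thm:main}
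Consider \eqref{eq:sys}, \eqref{eq:back}, \eqref{eq:filter} with $y(0)<0$ and
gains satisfying~\eqref{eq:gains}.

(a) We have $y(t)<0$ for all $t\in[0,T)$.

(b) If $\unom$ is continuous on $[0,T]$ and the filter settles, then $u$ is
bounded on $[0,T)$.
\end{theorem}

Deleting the words ``and the filter settles'' gives~\cite[Thm.~1]{ASKJ}. The
next result shows that they cannot be deleted.

\begin{theorem}\label{thm:counter}
Let $n=2$, $T=1$, $c_1=c_2=1$ and $x(0)=(-1,0)^\top$, so that $y(0)<0$
and~\eqref{eq:gains} holds. There exists $\unom\in C^\infty[0,1]$ for which the
input~\eqref{eq:filter} satisfies $\inf_{[0,1)}u=-\infty$.
\end{theorem}

\begin{remark}
No such example exists for $n=1$. In that case $\alpha_1=c_1\mu h_1\ge0$ by
Theorem~\ref{thm:main}(a), so $|u|\le|\unom|$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:main}}

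Both parts are proved by passing a property down the chain~\eqref{eq:chain}:
positivity for (a), and tameness for (b). The following lemma supplies the step
for (b).

\begin{lemma}\label{lem:tame}
If $c>0$, $g$ is tame, and $\dot f+c\mu f=g$ near $T$, then $f$ is tame.
\end{lemma}

\begin{proof}
Work on an interval $[\bar t,T)$ on which the equation holds and $g$ is smooth
with bounded derivatives. There $f$ is smooth and $\rho\dot f+cf=\rho g$. As
$\rho$ is quadratic, differentiating $k$ times gives
\begin{equation}\label{eq:diff}
\rho f^{(k+1)}+(c+k\dot\rho)f^{(k)}
=(\rho g)^{(k)}-\tbinom k2\ddot\rho\,f^{(k-1)},
\end{equation}
where the last term is absent for $k\le1$. By induction on $k\ge0$, the right
side is bounded in modulus by some $B$. Since $\dot\rho(T)=0$, we have
$c+k\dot\rho\ge c/2$ on some $[\tau,T)\subset[\bar t,T)$. On that interval,
\eqref{eq:diff} shows that $|f^{(k)}|$ decreases wherever it exceeds $2B/c$.
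Hence $|f^{(k)}|\le\max\{|f^{(k)}(\tau)|,2B/c\}$ on $[\tau,T)$. On
$[\bar t,\tau]$ it is bounded by continuity.
\end{proof}

We turn to Theorem~\ref{thm:main}.

\begin{proof}
(a) We have $h_1(0)=-y(0)>0$, and~\eqref{eq:gains} gives successively
$h_{i+1}(0)=\dot h_i(0)+c_ih_i(0)>0$ for $i<n$. If $h_{i+1}\ge0$ on $[0,T)$,
then $h_i\exp(c_i\int_0^t\mu)$ is nondecreasing by~\eqref{eq:chain}, so $h_i>0$
on $[0,T)$. Starting from $h_{n+1}\ge0$, we reach $-y=h_1>0$.

(b) The input is continuous on $[0,T)$, so it suffices to bound it near $T$.
This is immediate if $u\equiv\unom$ there. Otherwise $h_{n+1}\equiv0$ near $T$.
Then $h_n$ is tame, by Lemma~\ref{lem:tame} if $c_n>0$, and because it is
constant near $T$ if $c_n=0$. By Lemma~\ref{lem:tame} and~\eqref{eq:chain},
$h_{n-1},\dots,h_1$ are tame in turn. In particular, $u=-h_1^{(n)}$ is bounded
near $T$.
\end{proof}

\begin{remark}
The ``infinitely-soft'' landing of~\cite[Rk.~1]{ASKJ} also follows, provided
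$c_n>0$. Every derivative of a tame function has a limit at $T$. Letting
$t\to T$ in~\eqref{eq:diff} shows, by induction on $k$, that if all these limits
vanish for $g$, then they vanish for $f$. So if $u\equiv\alpha_n$ near $T$, all
derivatives of $h_n,\dots,h_1$ tend to zero, and hence so do $x$ and $u$.
\end{remark}

\begin{remark}
A small change in the filter restores both conclusions for every $\unom$
continuous on $[0,T]$. Fix any $t_*\in[0,T)$. Use~\eqref{eq:filter} until the
first time in $[t_*,T)$ at which $\alpha_n\le\unom$, if there is one, and hold
$u=\alpha_n$ from then until $T$. This input is continuous on $[0,T)$, satisfies
$u\le\alpha_n$, and settles. The proof above uses no other property of the
filter.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Double Integrator Counterexample and Interpretation}

A mass that coasts toward the barrier and is overridden when a short time
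$\sigma$ remains is braked with a force of order $\sigma^{-2}$ times its speed.
An arbitrarily weak nominal push can therefore cause an arbitrarily hard stop,
provided the encounter is late enough. We compute one encounter exactly and then
arrange infinitely many.

\subsection{One late encounter}

Let $n=2$ and $T=c_1=c_2=1$, so that $s=1-t$. Define
\begin{align*}
Lf:=\Big(\frac{d}{dt}+\mu\Big)^2f
&=\ddot f+\frac{2}{s^2}\dot f+\frac{1+2s}{s^4}f\\
&=e^{-1/s}\frac{d^2}{dt^2}\big(e^{1/s}f\big).
\end{align*}
For any $h\in C^2[0,1)$, the state $x=(-h,-\dot h)^\top$ solves~\eqref{eq:sys}
with $u=-\ddot h$, and~\eqref{eq:back} gives $\alpha_2-u=Lh$. This is a
closed-loop solution if and only if
\begin{equation}\label{eq:comp}
\min\{Lh,\ \unom+\ddot h\}=0\quad\text{on }[0,1).
\end{equation}
For $0<\sigma<1/2$, let
\[
\psi_\sigma=\begin{cases}
(1+2\sigma)s-\sigma,& s\ge\sigma,\\
e^{1/\sigma-1/s}\big(\sigma-(1-2\sigma)s\big),& s\le\sigma .
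\end{cases}
\]
At $s=\sigma$ both branches have value $2\sigma^2$, time derivative
$-(1+2\sigma)$ and second derivative $0$, so $\psi_\sigma\in C^2[0,1)$. Writing
$a^+=\max\{a,0\}$, direct differentiation gives
\begin{equation}\label{eq:psi}
L\psi_\sigma=\frac{(s-\sigma)^+}{s^4},\qquad
\ddot\psi_\sigma=e^{1/\sigma-1/s}\,\frac{(\sigma-s)^+}{s^4}.
\end{equation}
Thus $\psi_\sigma$ solves~\eqref{eq:comp} with $\unom=0$, and
\begin{equation}\label{eq:peak}
\ddot\psi_\sigma=\frac{(1+\sigma)^3}{e\,\sigma^2}\ge\frac1{3\sigma^2}
\quad\text{at } s=\frac{\sigma}{1+\sigma}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
Write $\|f\|_k=\max_{0\le j\le k}\sup_{[0,1)}|f^{(j)}|$. Fix a smooth
$\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on
$[2,\infty)$.

\emph{Step 1: confining an encounter to a window.}
For $0<r\le1$, $0<\sigma<r/2$ and $0<r'<\sigma/4$, put
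\[
p=\chi(2s/r)\,L\psi_\sigma,\qquad
q=\big(1-\chi(s/r')\big)\ddot\psi_\sigma .
\]
By~\eqref{eq:psi}, both functions are nonnegative, $p$ vanishes outside
$\sigma<s<r$, and $q$ vanishes outside $r'<s<\sigma$. Since
$\sigma/(1+\sigma)>2r'$, \eqref{eq:peak} gives $\sup q\ge1/(3\sigma^2)$.

Let $\phi$ solve $L\phi=p$ with $\phi(0)=\dot\phi(0)=0$. Then $\phi=0$ for
$s\ge r$. The difference $z=\phi-\psi_\sigma$ satisfies
\begin{gather*}
Lz=\big(\chi(2s/r)-1\big)\frac{s-\sigma}{s^4},\\
z(0)=-1-\sigma,\qquad \dot z(0)=1+2\sigma .
\end{gather*}
These data are affine in $\sigma$. Hence $z=z_a+\sigma z_b$, where $z_a,z_b$
depend only on $r$, are smooth on $[0,1)$, and satisfy $Lz_a=Lz_b=0$ for
$s\le r/2$. Two applications of Lemma~\ref{lem:tame} show that each is tame.
Therefore $\|\ddot z\|_k\le C_k(r)$, with $C_k(r)$ finite and \emph{independent
of $\sigma$}. Set
\begin{equation}\label{eq:v}
v:=q-\ddot\phi=-\ddot z-\chi(s/r')\,\ddot\psi_\sigma .
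\end{equation}
The last term is smooth and is supported in $s\le2r'<\sigma$. There
$1/r'\le2/s$, so by~\eqref{eq:psi} its derivatives of order at most $k$ are
bounded by $Cs^{-N}e^{-1/s}$, with $C,N$ depending only on $k$ and $\sigma$. Its
$\|\cdot\|_k$-norm is thus finite and tends to zero as $r'\to0$.

\emph{Step 2: choosing the windows.}
Let $r_1=1$. Given $r=r_k$, choose, in this order,
\begin{itemize}
\item $\varepsilon_k>0$ with $\varepsilon_k\,(C_k(r_k)+1)\le2^{-k}$;
\item $\sigma=\sigma_k\in(0,r_k/2)$ with $\varepsilon_k/(3\sigma_k^2)\ge k$;
\item $r'=r_{k+1}\in(0,\sigma_k/4)$ so small that the last term
in~\eqref{eq:v} has $\|\cdot\|_k$-norm at most $1$.
\end{itemize}
Let $\phi_k,p_k,q_k,v_k$ be the functions of Step~1 multiplied by
$\varepsilon_k$. Then
\begin{gather*}
L\phi_k=p_k,\qquad v_k+\ddot\phi_k=q_k,\\
\|v_k\|_k\le2^{-k},\qquad \sup q_k\ge k .
\end{gather*}

\emph{Step 3: summation.}
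The function $\phi_0=(1+t)e^{1-1/s}$ is tame and satisfies $L\phi_0=0$,
$\phi_0(0)=1$ and $\dot\phi_0(0)=0$. Define
\[
h=\phi_0+\sum_{k\ge1}\phi_k,\qquad
\unom=-\ddot\phi_0+\sum_{k\ge1}v_k .
\]
As $r_k\to0$, the first sum is locally finite on $[0,1)$. So $h\in C^2[0,1)$,
$h(0)=1$ and $\dot h(0)=0$. The second sum converges in every norm
$\|\cdot\|_m$, so $\unom$ extends to a $C^\infty$ function on $[0,1]$. Moreover,
\[
Lh=\sum_{k\ge1}p_k,\qquad \unom+\ddot h=\sum_{k\ge1}q_k .
\]
These two sums are nonnegative. They are never positive at the same time,
because $r_1>\sigma_1>r_2>\sigma_2>\cdots$. Hence~\eqref{eq:comp} holds, and
$(-h,-\dot h)^\top$ is the unique closed-loop solution starting at
$(-1,0)^\top$. Its input $u=\unom-\sum_kq_k$ is unbounded below.
\end{proof}

\subsection{A nonzero terminal nominal input}

For the double integrator with positive gains, this failure requires the nominal
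input to vanish at the terminal time.

\begin{proposition}
Let $n=2$, $y(0)<0$, and let~\eqref{eq:gains} hold with $c_2>0$. If $\unom$ is
continuous on $[0,T]$ and $\unom(T)\ne0$, then the input~\eqref{eq:filter} is
bounded on $[0,T)$.
\end{proposition}

\begin{proof}
Let $h=h_1$, which is positive by Theorem~\ref{thm:main}(a).
From~\eqref{eq:back}, $\alpha_2=a(\dot h+\kappa h)$, where
\[
a=(c_1+c_2)\mu,\qquad \kappa=\frac{c_1(c_2\mu+2/s)}{c_1+c_2}.
\]
Differentiating, and using $\ddot h=-u$ and $\dot h=\alpha_2/a-\kappa h$, we get
\begin{equation}\label{eq:alphadot}
\dot\alpha_2=(2/s+\kappa)\alpha_2-a\big[u+(\kappa^2-\dot\kappa)h\big].
\end{equation}
Since $c_2>0$, there is $\gamma>0$ with $\kappa^2-\dot\kappa\ge\gamma s^{-4}$
near $T$. We claim that for some $K\ge0$ and $\bar t<T$,
\begin{equation}\label{eq:K}
\unom\ge-K,\quad (\kappa^2-\dot\kappa)h>K\quad\text{on }[\bar t,T).
\end{equation}
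If $\unom(T)>0$, take $K=0$. If $\unom(T)<0$, then
$\ddot h\ge-\unom\ge\delta$ near $T$ for some $\delta>0$. Either $\dot h$
eventually becomes nonnegative, so that $h$ stays away from zero, or $\dot h<0$
near $T$. In the latter case two integrations up to $T$ give
$\dot h\le-\delta s$ and $h\ge\delta s^2/2$. In both cases $s^{-4}h\to\infty$,
and we can take $K=\max_{[0,T]}|\unom|$.

At any time in $[\bar t,T)$ at which $\alpha_2=-K$, we have $u=-K$, and then
$\dot\alpha_2<0$ by \eqref{eq:alphadot} and~\eqref{eq:K}. So $\alpha_2$ cannot
return to the level $-K$ from below. If $\alpha_2\ge-K$ throughout
$[\bar t,T)$, then $-K\le u\le\unom$ there, and $u$ is bounded on $[0,\bar t]$
by continuity. Otherwise $\alpha_2<-K\le\unom$ near $T$, so the filter settles
and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\end{document}
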